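# A non-strategic minority removes the social cost of strategic classification under a strict triangle inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When institutions re-train classifiers and users adapt to them, qualified users can end up paying merely to prove that they are qualified. Couto, Barsotti and Santos observed this social cost in an evolutionary model with two strategies per population, where it can persist even if recourse is offered. We give a general condition under which it disappears.

Our model has any finite number of features and user types, imperfect detection of faking, and verified recourse. Institutions choose among all classifiers or, when higher scores are costlier to fake, among thresholds. We assume that each qualified feature has a positive mass, however small, of users who never adapt.

We prove that every adaptation by qualified users whose cost satisfies a strict triangle inequality dies out. It does so exponentially under replicator dynamics, from every interior initial condition and at any adaptation speeds. It does so in time average under every rule that asymptotically best-responds to past averages. If all their adaptations satisfy the inequality, the social cost vanishes and time averages approach the Nash equilibria, which solve an optimal transport problem.

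The inequality is sharp up to ties. With a common cost function, unrestricted classifiers and no detection, a single strict violation gives a population in which the social cost persists under every such rule.

## Significance Statement

Lenders that fear manipulation raise their standards, and reliable applicants then pay to meet them. The usual remedies ask for near-perfect fraud detection, or for institutions that know the costs of manipulation and commit to a carefully randomized rule. We show that uncoordinated re-training can be enough. Within our model, two things suffice: a few qualified applicants of each kind never adapt, and any step that they could take is sufficiently easy for unqualified applicants to copy. Recourse can supply the second ingredient. Gaming and wrongful rejections need not disappear, but their long-run levels are then described by a linear program.

## 1 Introduction

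People who are assessed by an algorithm have reasons to change how they look to it. In the standard model of this problem, an institution commits to a classifier and users respond once [2]. Institutions then protect themselves by becoming stricter, at a cost to qualified users [3].

Couto, Barsotti and Santos [1] replaced this single exchange with co-evolving populations of institutions, Good (qualified) users and Bad (unqualified) users. Their baseline model is attracted to a state with strict institutions, in which every Good user pays to adapt. Perfect detection of faking removes this cost. Recourse produces cycles in which Good users stop paying, but only from some initial conditions. The re-training rate affects which outcome is reached. Their analysis uses two user types and two thresholds, and leaves richer populations for future work.

Does collective adaptation impose a social cost in general, and what determines this? We show that the answer depends on a triangle inequality. Suppose that a Bad user could copy some adaptation of a Good user for less than the cost of first impersonating that user and then adapting. If a few Good users are non-strategic, that adaptation dies out, whatever the other costs are (Theorem 1). If all adaptations of Good users are of this kind, time averages approach the Nash equilibria (Theorem 2), which solve a transport problem (Theorem 3). Neither the initial condition nor the re-training rate enters that problem.

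The recourse scenario of [1] satisfies the inequality, while their baseline scenario violates it at the parameters they study. An arbitrarily small non-strategic minority therefore makes the favourable recourse outcome global (Corollary 4).

Two earlier results would suggest a different picture. Jagadeesan, Mendler-Dünner and Hardt [4] showed, in a one-dimensional continuous model, that non-strategic users destroy all stable deterministic thresholds and make re-training oscillate. In our finite model, the same minority selects the long-run outcome. Braverman and Garg [5] proved that, for subadditive one-dimensional costs, accuracy net of social cost is maximized by a randomized classifier that nobody manipulates. They noted that an individual institution would want to abandon such a classifier, and left markets with several institutions open. In the setting of Corollary 5, a market of myopic deterministic institutions gives Good users the acceptance rates of such a classifier, which is optimal up to an error due to non-strategic Bad users.

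General guarantees for re-training concern stability, not which stable outcome is reached. Perdomo et al. [6] require users to react weakly. Farina and Perdomo [7] drop that requirement and obtain stable mixtures from any no-regret algorithm. Regret bounds alone cannot give our result, because the social cost survives in a correlated equilibrium (Proposition 7). Zrnic et al. [8] show that update speeds can decide who leads the interaction. Their slow player optimizes against the other's response, whereas all of our players are myopic.

Our assumptions have static precedents. In evidence games, equilibrium can reproduce the outcome of commitment [9], and Hart, Kremer and Perry [10] select that outcome through a slight inclination to tell the truth. Perez-Richet and Skreta study optimal rules under costly falsification, including a connection with optimal transport [11, 12]. Classification games in which only attackers adapt can be strategically zero-sum [13]. Ours is not, since Good users adapt too. The dynamics of costly signalling [14] have mostly been analysed in small games [15]. To our knowledge, the global dynamic selection proved here is new.

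Section 2 defines the model, Section 3 presents the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Model

### 2.1 The general game

Let $Z$ be a finite set of feature values, divided into nonempty sets $Z_G$ and $Z_B$ of Good and Bad features. Users belong to finitely many types. Type $i$ has a true feature $z_i$ and a *value* $v_i$, which is its mass times an institution's expected gain from accepting one of its members. Good types ($i\in G$) have $z_i\in Z_G$ and $v_i>0$. Bad types ($i\in B$) have $z_i\in Z_B$ and $v_i<0$.

Each institution deploys a classifier $f\in\{0,1\}^Z$. As in [1], users choose their action without knowing which institution they will meet. They therefore face the vector $h$, where $h_k$ is the share of institutions that accept feature $k$. We normalize the benefit of acceptance to $1$. The actions of type $i$ are as follows.

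| Action $a$ | Acceptance probability $P_{ia}(h)$ | Cost $c_{ia}$ |
|---|---|---|
| **Not adapt**, $a=z_i$ | $h_{z_i}$ | $0$ |
| **Fake**, $a=k\in Z\setminus\{z_i\}$ | $\alpha h_k$ | in $(0,\infty]$ |
| **Improve**, $a=R$ | $1$ | in $(0,\infty]$ |

Here $\alpha\in(0,1]$ is the probability that faking goes undetected. The action $R$ represents recourse: a verified improvement that every institution accepts. Actions of infinite cost are unavailable. We write
$$U_{ia}(h)=P_{ia}(h)-c_{ia},\qquad U_i(h)=\max_a U_{ia}(h).$$

Let $y_{ia}$ be the share of type $i$ that takes action $a$. The net value of the undetected applications showing feature $k$ is
$$w_k(y)=\sum_{i:\,z_i=k}v_i\,y_{ik}+\alpha\sum_{i:\,z_i\ne k}v_i\,y_{ik}.$$
An institution earns $f\cdot w(y)$, plus a term from improving users that does not depend on $f$. For all $h,h'$ we have
$$\sum_i v_i\sum_a y_{ia}\big(U_{ia}(h')-U_{ia}(h)\big)=w(y)\cdot(h'-h).\tag{1}$$

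We allow either of two sets of classifiers, and write $K$ for the convex hull of the set in use.

- **Unrestricted classifiers.** Every $f$ is allowed, so $K=[0,1]^Z$.
- **Thresholds.** Here $Z=\{1,\dots,n\}$, the Good features are the highest ones, and $f_k=\mathbf 1[k\ge\tau]$ with $1\le\tau\le n+1$. Thus $K$ consists of the nondecreasing vectors in $[0,1]^Z$. In this case we assume $c_{i,k-1}<c_{ik}$ whenever $i\in B$, $k\in Z_G$ and $c_{ik}<\infty$.

Following [1], the *social cost* is the share of Good users who choose anything other than Not adapt. A type is *non-strategic* if Not adapt is its only action. Throughout, we assume:

**(N)** Every Good feature is the true feature of some non-strategic type.

The masses of these types can be arbitrarily small.

### 2.2 Imitable adaptations

Let $a\ne z_j$ be an available action of a Good type $j$. We call $(j,a)$ *imitable* if
$$\min\{c_{ia},\,c_{iR},\,1\}<\frac{c_{iz_j}}{\alpha}+c_{ja}\qquad\text{for every } i\in B.\tag{2}$$
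The right side is the cost of impersonating $j$, inflated by detection, and then acting as $j$ does. It must exceed the cost of taking $a$ directly, or the cost of recourse, or the benefit of acceptance. Define the *margin*
$$\delta_{ja}=\min\Big\{c_{ja},\ \min_{i\in B}\Big[\frac{c_{iz_j}}{\alpha}+c_{ja}-\min\{c_{ia},c_{iR},1\}\Big]\Big\},$$
which is positive exactly when (2) holds. Some of our results use the following condition.

**(T)** Every available adaptation of every Good type is imitable.

For example, let $c$ satisfy the ordinary triangle inequality, as a norm or a positive score difference does. Suppose that strategic types pay $c_{ik}=\kappa_i+c(z_i,k)>0$ to fake, with fixed costs $\kappa_i\ge0$. Suppose also that recourse is absent or costs the same for all strategic types. Then (T) holds if all $\kappa_i$ are positive, and also if $\alpha<1$. Any fixed cost of lying, or any chance of detection, is enough. Quadratic costs can violate (T).

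### 2.3 Evolutionary dynamics

Let $x_f$ be the share of institutions using $f$, so that $h=\sum_f x_ff$. The replicator dynamics, with arbitrary positive speeds $r$ and $r_i$, is
$$\dot x_f=r\,x_f\,(f-h)\cdot w(y),\qquad \dot y_{ia}=r_i\,y_{ia}\Big(U_{ia}(h)-\sum_{a'}y_{ia'}U_{ia'}(h)\Big).\tag{3}$$
We always start it with positive shares of all available strategies.

We also treat a much wider class of processes. For a measurable path $(h(t),y(t))$, let $\bar h(t)$ and $\bar y(t)$ be its averages over $[0,t]$. The loss from playing $(h,y)$ against $(H,Y)$ is
$$\Gamma(h,y;H,Y)=\max_{f\in K}(f-h)\cdot w(Y)+\sum_i\Big(U_i(H)-\sum_a y_{ia}U_{ia}(H)\Big)\ge0 .$$
We call the process *adaptive* if
$$\frac1T\int_0^T\Gamma\big(h(t),y(t);\bar h(t),\bar y(t)\big)\,dt\to0 .\tag{4}$$
This is a version of weakened fictitious play [16].

The replicator dynamics is adaptive, as in [17]. Indeed, integrating (3) gives
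$$x_f(t)\propto x_f(0)\,e^{rt\,f\cdot w(\bar y(t))},\qquad y_{ia}(t)\propto y_{ia}(0)\,e^{r_it\,U_{ia}(\bar h(t))}.\tag{5}$$
A strategy that loses $\Delta$ against the averages thus has share $O(e^{-rt\Delta})$, with $r_i$ in place of $r$ for users. Since $\Delta e^{-rt\Delta}\le 1/(rt)$, we get $\Gamma=O(1/t)$.

Discrete-time rules are included by holding play constant on unit intervals. Examples are fictitious play, in which institutions re-train on all past data, and exponential weights with rates $\eta_t$ satisfying $t\eta_t\to\infty$. Different populations may use different rules.

## 3 Results and discussion

### 3.1 Vanishing social cost

Our main result does not require (T). It applies to each adaptation separately.

**Theorem 1.** *Assume (N), and let $(j,a)$ be imitable. Under every adaptive process,*
$$\liminf_{t\to\infty}\big[\bar h_{z_j}(t)-U_{ja}(\bar h(t))\big]\ge\delta_{ja}\qquad\text{and}\qquad\bar y_{ja}(t)\to0 .$$
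*Under the replicator dynamics, the current share satisfies $y_{ja}(t)\le e^{-(r_j\delta_{ja}-o(1))t}$.*

Long-run social cost can therefore arise only from adaptations that some Bad type finds hard to copy. Under (T) it vanishes, and under the replicator dynamics its integral over all time is finite.

The mechanism is as follows. When a Good feature loses credibility, inequality (2) makes Bad users abandon it before Good users take action $a$. The non-strategic users remain, so accepting the feature becomes profitable again.

The difficulty is memory. Institutions may keep rejecting a feature because of losses incurred there long ago. Meanwhile Good users leave and disturb other features, which could sustain ever larger oscillations. We exclude this using
$$\Phi(h)=\sum_i v_iU_i(h),\tag{6}$$
the weighted welfare of Good users minus that of Bad users. No participant seeks to maximize $\Phi$. Nevertheless, $\Phi$ minus the institutions' best-response gap is a Lyapunov function for the limiting motion of the averages.

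### 3.2 The long-run outcome

Let $E$ be the set of Nash equilibria, that is, the states with $\Gamma(h,y;h,y)=0$.

**Theorem 2.** *Assume (N) and (T). Then $E$ is a nonempty polytope, and no Good user adapts in any equilibrium. Under every adaptive process, the distance from $(\bar h(t),\bar y(t))$ to $E$ tends to zero.*

*Under the replicator dynamics this distance is $O(1/t)$. Moreover, the realized acceptance rate of each type, averaged over $[0,t]$, is within $O(1/t)$ of its value at the nearest equilibrium.*

The populations themselves may keep cycling. The last statement says that their cumulative rates of true and false positives are still those of an equilibrium.

To describe $E$, let $V_k=\sum_{j:\,z_j=k}v_j$ for $k\in Z_G$. For $i\in B$, let $m_i=|v_i|$, and let $o_i=\max\{0,1-c_{iR}\}$ be the payoff that $i$ can guarantee without faking. For $h\in[0,1]^{Z_G}$, put
$$u_i(h)=\max\Big\{o_i,\ \max_{k\in Z_G}(\alpha h_k-c_{ik})\Big\},\qquad \Psi(h)=\sum_{k\in Z_G}V_kh_k-\sum_{i\in B}m_iu_i(h).$$
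Consider also the following transport problem, over pairs $(i,k)\in B\times Z_G$ of finite cost:
$$\max_{\pi\ge0}\ \sum_{i,k}\pi_{ik}(\alpha-c_{ik}-o_i)\quad\text{subject to}\quad\sum_k\pi_{ik}\le m_i,\quad\sum_i\pi_{ik}\le V_k/\alpha .\tag{7}$$

**Theorem 3.** *Assume (N) and (T).*

1. *At every equilibrium, the acceptance rates of Good features maximize $\Psi$, and $\pi_{ik}=m_iy_{ik}$ solves (7).*
2. *For almost every $(V_k)$, the maximizer of $\Psi$ is unique. The time-averaged acceptance rates of Good features then have the same limit under all adaptive processes.*
3. *Lowering the recourse costs of Bad types preserves (T). If the maximizers before and after are unique, it weakly raises the limiting acceptance rate of every Good feature.*

Problem (7) is an assignment market in the sense of Shapley and Shubik [18]. Each Good feature can absorb impostors until accepting it just breaks even. Its rejection rate, multiplied by $\alpha$, is the price that rations this capacity. Recourse for Bad users helps Good users by reducing the demand for impersonation.

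### 3.3 Algorithmic recourse

The recourse scenario of [1] has one Good and one Bad feature. **Medium** institutions accept the Good feature, and **High** institutions accept only users who improve. Acceptance is worth $b$, faking costs $c_F$, and improving costs $c_I$, with $0<c_F<c_I<b$. Institutions gain $\rho$ from a true positive and lose $\lambda$ from a false positive. A share $p_G$ of users is Good.

Since Bad users can improve at the same cost as Good users, (2) reads $c_I<c_F+c_I$. It always holds, with margin $c_F/b$.

**Corollary 4.** *In this scenario, let any share $\varepsilon\in(0,1)$ of Good users be non-strategic. For every re-training rate and every interior initial condition, the social cost is at most $e^{-(c_F-o(1))t}$.*

*If $\rho p_G<\lambda(1-p_G)$, the time-averaged shares of Medium and Fake converge to*
$$1-\frac{c_I-c_F}{b}\qquad\text{and}\qquad\frac{\rho p_G}{\lambda(1-p_G)} .$$
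*If $\rho p_G>\lambda(1-p_G)$, both converge to $1$.*

The first limit is the centre of the cycles found in [1]. For $\varepsilon=0$, their simulations show most trajectories ending instead in states where all Good users adapt. That outcome, and the influence of the re-training rate on selection, disappear for every $\varepsilon>0$.

In their baseline scenario, only Good users can buy acceptance by High institutions. Inequality (2) then becomes $b<c_F+c_I$, which fails for their parameters. Recourse thus works by restoring the triangle inequality.

### 3.4 Comparison with commitment

Suppose that a single institution commits to a randomized classifier $f\in[0,1]^Z$ and users best-respond. Define its *efficiency* as its profit minus the adaptation costs of Good types, weighted by their values. With deterministic labels and unit gains and losses, this is the objective of Braverman and Garg [5], up to a constant.

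**Corollary 5.** *Assume (N), no recourse and no detection. Suppose that all strategic types share a finite cost function with $c(z,z'')<c(z,z')+c(z',z'')$ whenever $z'\notin\{z,z''\}$. For an equilibrium $h$, let*
$$f^*(z)=\max\Big\{0,\ \max_{k\in Z_G}\big(h_k-c(z,k)\big)\Big\}.$$
*Then $f^*$ agrees with $h$ on Good features, and Not adapt is a best response to $f^*$ for every user. When users respond in that way, $f^*$ maximizes efficiency among all randomized classifiers, up to an additive error of $\sum m_i$ over the non-strategic Bad types.*

The diversity of the market supplies the randomization, although no institution knows the cost function. Commitment still has an advantage: $f^*$ deters faking, whereas the market continues to admit some impostors.

### 3.5 The role of the assumptions

The triangle inequality cannot be relaxed, apart from the boundary case of equality.

**Theorem 6.** *Take unrestricted classifiers and $\alpha=1$, and let strategic users share a cost function $c(z,a)$. Suppose that, for some features $z,z'$ and some action $a$,*
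$$c(z,z')+c(z',a)<\min\{c(z,a),\,c(z,R),\,1\}.\tag{8}$$
*Then for every $\varepsilon\in(0,1)$ there is a population, with a non-strategic share $\varepsilon$ at every feature, in which $z'$ is Good and the following holds. Under every adaptive process, the time-averaged share of strategic users at $z'$ who adapt tends to $1$.*

Conversely, suppose that the opposite strict inequality holds whenever $z'\notin\{z,a\}$. Then (T) holds, and the social cost vanishes in every population satisfying (N).

Nor can condition (4) be replaced by a regret guarantee.

**Proposition 7.** *In the setting of Corollary 4, let $\rho p_G<\lambda(1-p_G)$ and let $\varepsilon$ be small. There is a correlated equilibrium in which strategic Good users adapt with probability $1-O(\varepsilon)$.*

Play drawn repeatedly from this distribution has vanishing regret, and even vanishing swap regret. Theorem 1 therefore depends on how the populations learn.

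## 4 Conclusion

We asked when the feedback between users and institutions makes qualified users pay to be recognized. Given a non-strategic minority, a lasting cost of this kind requires an adaptation that unqualified users find hard to copy. When there is none, all adaptive processes approach the same set of equilibria in time average, and that set is described by a transport problem. Interventions such as recourse can then be evaluated without estimating initial conditions or adaptation speeds.

Several limits remain. A zero social cost does not mean that Good users are always accepted, or that Bad users stop faking. Our rates are asymptotic, and we do not bound the transient, which may be long when the minority or the margins are small. Features and types are finite. We do not treat linear classifiers in several dimensions, or rules that forget old data at a fixed rate.

Finally, improvement is verified in our model. Unverified improvement that changes a user's value breaks the link between user and institution payoffs expressed by (1). Whether Theorem 1 survives in that case is open.

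## Appendix A. Limiting motion of the averages

Fix an adaptive process. The passage to logarithmic time below follows the approach of [17, 19], but we give the arguments in full.

### A.1 Limit paths

Let $\xi(s)=(\bar h(e^s),\bar y(e^s))$. This path is bounded and Lipschitz, and $\xi+\xi'=(h(e^s),y(e^s))$ almost everywhere.

A *limit path* $(H(s),Y(s))_{s\in\mathbb R}$ is a locally uniform limit of shifts $\xi(s_n+\cdot)$ with $s_n\to\infty$. By the Arzelà–Ascoli theorem, every such sequence of shifts has a convergent subsequence. In particular, every accumulation point of the averages lies on a limit path. On a limit path, write
$$\hat h=H+H',\qquad\hat y=Y+Y',\qquad W=w(Y),\qquad g=\max_{f\in K}(f-H)\cdot W\ge0 .$$
Since $w$ is linear, $W+W'=w(\hat y)$.

**Lemma A1.** *For almost every $s$, the point $\hat h$ maximizes $f\cdot W$ over $K$, and each $\hat y_i$ is a distribution on the best responses of type $i$ to $H$.*

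*Proof.* On a bounded interval $[\sigma_1,\sigma_2]$, the derivatives of the shifts converge weak-$*$ in $L^\infty$. The state space is closed and convex, so it contains $(\hat h,\hat y)$ almost everywhere. By (4),
$$\int_{s_n+\sigma_1}^{s_n+\sigma_2}\Gamma\,ds\le e^{-(s_n+\sigma_1)}\int_0^{e^{s_n+\sigma_2}}\Gamma\,dt\to0 .$$
The function $\Gamma$ is affine in its first pair of arguments, with coefficients continuous in the second pair. Hence $\int_{\sigma_1}^{\sigma_2}\Gamma(\hat h,\hat y;H,Y)\,ds=0$. Every term of $\Gamma$ is nonnegative, so each vanishes almost everywhere. ∎

We use three elementary facts.

**(F1)** At almost every point, the derivative of a maximum of finitely many Lipschitz functions equals the derivative of each function attaining it. This holds because their difference has a minimum there.

**(F2)** A bounded Lipschitz solution of $\omega'=-\omega$ on $\mathbb R$ is zero.

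**(F3)** Let $\omega$ be bounded and Lipschitz on $\mathbb R$, let $S$ be closed, and let $\nu>0$. Suppose that $\omega\ge0$ on $S$, and that $\omega+\omega'\ge\nu$ almost everywhere outside $S$. Then $\omega>0$ outside $S$.

For (F3), integrate $(e^s\omega)'\ge\nu e^s$ from the last preceding point of $S$, or from $-\infty$ if there is none.

### A.2 A Lyapunov function

The next function combines the two classical tools for best-response dynamics: the potential for common interests [20] and the duality gap for opposed interests [21].

**Lemma A2.** *On every limit path, $(\Phi(H)-g)'=2g$ almost everywhere.*

*Proof.* By Lemma A1, $H'\cdot W=(\hat h-H)\cdot W=g$. By (F1) and (1),
$$\Phi(H)'=w(\hat y)\cdot H'=(W+W')\cdot H'=g+H'\cdot W' .$$
The point $\hat h$ is a mixture of maximizing classifiers, so (F1) also gives
$$g'=\hat h\cdot W'-H\cdot W'-H'\cdot W=H'\cdot W'-g .$$
Subtracting proves the claim. ∎

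**Lemma A3.** *On every limit path, $g\equiv0$.*

*Proof.* Let $F(H)$ be the smallest face of $K$ containing $H$. Call $H$ *critical* if there is a profile $y$ of best responses to $H$ such that $f\cdot w(y)$ is constant on $F(H)$.

*Step 1: $\Phi$ takes finitely many values at critical points.* Suppose that two critical points $H_1,H_2$ have the same face and the same best-response sets. Let $y$ witness that $H_1$ is critical. It is also a profile of best responses to $H_2$, so (1) gives
$$\Phi(H_2)-\Phi(H_1)=w(y)\cdot(H_2-H_1)=0 .$$
There are only finitely many faces and best-response sets.

*Step 2: if $g=0$ on $[0,\infty)$ along a limit path, then $H(s)$ is critical for almost every $s>0$.* For $s'\ge s$, the point $H(s')$ is a convex combination of $H(s)$, with weight $e^{s-s'}$, and a point of $K$. Thus $F(H(s))\subseteq F(H(s'))$.

Since $H(s')$ maximizes $f\cdot W(s')$, this linear function is constant on $F(H(s'))$, and hence on $F(H(s))$. Differentiating from the right at $s'=s$ shows that $f\cdot(W+W')(s)=f\cdot w(\hat y(s))$ is constant on $F(H(s))$. By Lemma A1, $H(s)$ is critical.

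*Step 3: the Lyapunov function converges.* Regard $\Lambda=\Phi-g$ as a continuous function of the state, and suppose that $\Lambda(\xi(s))$ does not converge. Choose $\beta_1<\beta_2$ strictly between its lower and upper limits, with $\beta_2$ not one of the values in Step 1. There are $s_n\to\infty$ and $\ell_n>0$ such that
$$\Lambda(\xi(s_n))=\beta_2,\qquad\Lambda(\xi(s_n+\ell_n))=\beta_1,$$
and $\Lambda(\xi)\le\beta_2$ between these times. Pass to a subsequence along which the shifts converge to a limit path and $\ell_n$ converges in $[0,\infty]$.

A finite limit of $\ell_n$ contradicts the monotonicity in Lemma A2. If $\ell_n\to\infty$, then $\Lambda\le\beta_2$ on $[0,\infty)$ along the limit path, with equality at $0$. Lemma A2 forces $\Lambda=\beta_2$ and $g=0$ there. Step 2 then makes $\beta_2$ a value of $\Phi$ at a critical point, a contradiction.

Thus $\Lambda(\xi(s))$ converges, so $\Lambda$ is constant on every limit path. Lemma A2 and continuity give $g\equiv0$. ∎

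## Appendix B. Proofs of Theorems 1 and 2

Call a Good feature $k$ *targeted* at $h$ if faking $k$ is a best response to $h$ for some Bad type.

**Lemma B1.** *On every limit path, at every time and for every $k\in Z_G$, we have $W_k\ge0$ and $(1-H_k)W_k=0$. Moreover, $H_k=1$ unless $k$ is targeted at $H$.*

*Proof.* Let $S$ be the closed set of times at which $k$ is targeted. Suppose that type $i$ targets $k$ at some time. Then $\alpha H_k-c_{ik}\ge H_{z_i}\ge0$, so $H_k>0$. In the threshold case we also have
$$\alpha H_k-c_{ik}\ge U_{i,k-1}(H)\ge\alpha H_{k-1}-c_{i,k-1},$$
so $H_k>H_{k-1}$. In both cases, $H_k$ can be lowered slightly without leaving $K$. Since $g=0$, it follows that $W_k\ge0$ on $S$.

At almost every time outside $S$, no Bad user shows $k$ under $\hat y$. Then $W_k+W_k'=w_k(\hat y)\ge\nu$, where $\nu>0$ is the value of a non-strategic type at $k$. By (F3), $W_k>0$ outside $S$.

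Raising all Good coordinates of $H$ to $1$ gives a point of $K$. Since $g=0$, we obtain
$$\sum_{k\in Z_G}(1-H_k)W_k\le0 .$$
Every term is nonnegative, so every term is zero. ∎

**Lemma B2.** *Let $j$ be Good, and let $a\neq z_j$ be available to $j$. If $h_{z_j}=1$, or if $z_j$ is targeted at $h$, then $h_{z_j}-U_{ja}(h)\ge\delta_{ja}$.*

*Proof.* Write $k=z_j$ and $P=P_{ja}(h)\le1$. If $h_k=1$, the difference is at least $c_{ja}$.

Otherwise, let type $i$ target $k$. By paying $c_{ia}$, this type is accepted with probability at least $P$. By paying $c_{iR}$, it is accepted for sure. By not adapting, it obtains at least $0\ge P-1$. Therefore
$$U_i(h)\ge P-\min\{c_{ia},c_{iR},1\}.$$
Also $U_i(h)=\alpha(h_k-c_{ik}/\alpha)\ge0$, so $h_k-c_{ik}/\alpha\ge U_i(h)$. Combining these inequalities with $P=U_{ja}(h)+c_{ja}$ gives
$$h_k-U_{ja}(h)\ge\frac{c_{ik}}{\alpha}+c_{ja}-\min\{c_{ia},c_{iR},1\}\ge\delta_{ja}.\qquad∎$$

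**Proof of Theorem 1.** By Lemmas B1 and B2, $H_{z_j}-U_{ja}(H)\ge\delta_{ja}>0$ everywhere on every limit path. This proves the first assertion.

Action $a$ is therefore never a best response on a limit path. Hence $\hat y_{ja}=0$ almost everywhere, and $Y_{ja}\equiv0$ by (F2). This proves the second assertion.

For the replicator dynamics, (5) gives
$$y_{ja}(t)\le\frac{y_{ja}(t)}{y_{jz_j}(t)}=\frac{y_{ja}(0)}{y_{jz_j}(0)}\exp\Big(-r_jt\big[\bar h_{z_j}(t)-U_{ja}(\bar h(t))\big]\Big),$$
and the first assertion completes the proof. ∎

**Proof of Theorem 2.** Let $y_B$ denote the strategies of Bad types, and define
$$L(h,y_B)=\sum_{j\in G}v_jh_{z_j}+\sum_{i\in B}v_i\sum_a y_{ia}U_{ia}(h).$$
This function is affine in each argument. If Good users do not adapt, then by (1) the institutions' best responses maximize $L$. The best responses of Bad types minimize it, since their values are negative. Let
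$$D(h,y_B)=\max_{f\in K}L(f,y_B)-\min_{y'_B}L(h,y'_B)\ge0 .$$
Let $E_0$ be the set of states at which Good users do not adapt and $D=0$. By the minimax theorem, it is a nonempty polytope.

*We have $E=E_0$.* Constant play at an equilibrium is an adaptive process. By Theorem 1, Good users do not adapt there, so $E\subseteq E_0$. Conversely, the proof of Lemma B1 used only that $g=0$ and that Bad types best-respond. It therefore applies to a constant path in $E_0$. Lemma B2 then shows that Not adapt is optimal for every Good type, so $E_0\subseteq E$.

*Convergence.* On a limit path, Good users do not adapt under either $Y$ or $\hat y$. The usual zero-sum calculation [21], using (F1), gives
$$D'=\big[L(\hat h,\hat y_B)-L(\hat h,Y_B)\big]-\big[L(\hat h,\hat y_B)-L(H,\hat y_B)\big]=-D .$$
By (F2), $D\equiv0$. Every accumulation point of the averages thus lies in $E$.

*Rate.* Under (3),
$$\int_0^t(f-h)\cdot w(y)\,d\tau=\frac1r\log\frac{x_f(t)}{x_f(0)},\qquad\int_0^t\Big(U_{ia}(h)-\sum_{a'}y_{ia'}U_{ia'}(h)\Big)d\tau=\frac1{r_i}\log\frac{y_{ia}(t)}{y_{ia}(0)}.\tag{9}$$
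Both right sides are bounded above. By Theorem 1, the shares of adapting Good users are integrable in time. Hence there is a constant $C$ such that, for all $t$, $f$ and $y_B'$,
$$\int_0^t\big[L(f,y_B)-L(h,y_B)\big]d\tau\le C,\qquad\int_0^t\big[L(h,y_B)-L(h,y'_B)\big]d\tau\le C .$$
Adding these gives $D(\bar h,\bar y_B)\le2C/t$. Integrability also gives $\bar y_{ja}=O(1/t)$ for every adaptation of a Good type.

Hoffman's bound [22] states that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. Since $D$ is a maximum of finitely many affine functions, the distance to $E$ is $O(1/t)$.

*Realized acceptance rates.* The maximum over $a$ of $\log(y_{ia}(t)/y_{ia}(0))$ is nonnegative and bounded. By (9), the realized average payoff of type $i$ is therefore $U_i(\bar h)+O(1/t)$. Its realized average cost is $\sum_a\bar y_{ia}c_{ia}$. Each quantity is within $O(1/t)$ of its value at the nearest equilibrium, and their sum is the acceptance rate. ∎

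## Appendix C. Proofs of Theorem 3 and its corollaries

**Proof of Theorem 3.** *Part 1.* Let $(h,y)\in E$. Good users do not adapt, so $w_k\le0$ at each Bad feature $k$, strictly if anyone shows it. Setting all Bad coordinates of $h$ to zero gives a point of $K$. Optimality of $h$ therefore forces $h_k=0$ at every Bad feature that is shown.

It follows that nobody fakes a Bad feature, and that Bad users who do not adapt earn zero. Hence $U_i(h)=u_i(h)$ for $i\in B$, and
$$\pi_{ik}>0\ \Rightarrow\ u_i(h)=\alpha h_k-c_{ik},\qquad u_i(h)>o_i\ \Rightarrow\ \sum_k\pi_{ik}=m_i .\tag{10}$$
For Good $k$, we have $w_k=V_k-\alpha\sum_i\pi_{ik}$. Lemma B1, applied to the constant path, shows that $\pi$ is feasible for (7). It also shows that the constraint at $k$ binds whenever $h_k<1$.

Now take any feasible $\pi'$ and any $h'\in[0,1]^{Z_G}$. We have
$$\alpha-c_{ik}-o_i\le\alpha(1-h'_k)+\big(u_i(h')-o_i\big),$$
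and both terms on the right are nonnegative. Thus
$$\sum_{i,k}\pi'_{ik}(\alpha-c_{ik}-o_i)\le\sum_kV_k-\sum_im_io_i-\Psi(h').$$
By (10) and the binding constraints, equality holds at $(\pi,h)$. Both $\pi$ and $h$ are therefore optimal.

*Part 2.* The function $(V_k)\mapsto\max\Psi$ is convex, and every maximizer of $\Psi$ is a subgradient of it. A convex function is differentiable almost everywhere, so the maximizer is unique almost everywhere. Theorem 2 gives the convergence.

*Part 3.* Lowering $c_{iR}$ can only lower the left side of (2). We use the standard lattice argument [23]. Let $h$ and $h'$ be the maximizers for outside options $o\le o'$. Writing $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, we have
$$u_i(h\vee h';o')=\max\{u_i(h;o),u_i(h';o')\},\qquad u_i(h\wedge h';o)\le\min\{u_i(h;o),u_i(h';o')\}.$$
Hence
$$\Psi_{o'}(h\vee h')+\Psi_o(h\wedge h')\ge\Psi_{o'}(h')+\Psi_o(h).$$
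So $h\vee h'$ maximizes $\Psi_{o'}$, and uniqueness gives $h'\ge h$. ∎

**Proof of Corollary 4.** Use the threshold model with two features and $\alpha=1$. Divide user payoffs by $b$ and set $r_i=b$. Strategic Good users can only Not adapt or Improve.

The equations of [1] omit two of our strategies. Not adapt gives Bad users zero, which is less than Improve gives them. Accepting the Bad feature gains nothing, since nobody shows it. Neither omitted strategy beats all the retained ones, so (5) still yields $\Gamma=O(1/t)$. The proof of Theorem 1 therefore applies, with $r_j\delta_{ja}=c_F$.

Put $V=\rho p_G$ and $m=\lambda(1-p_G)$. Then
$$\Psi(h)=Vh-m\max\{1-c_I/b,\ h-c_F/b\}.$$
Its unique maximizer is $1-(c_I-c_F)/b$ if $V<m$, and $1$ if $V>m$. The unique solution of (7) is $\pi=\min\{V,m\}$. Theorems 2 and 3 give the limits. ∎

**Proof of Corollary 5.** The hypotheses imply (T). The triangle inequality gives $f^*(z)\ge f^*(z')-c(z,z')$, so Not adapt is a best response to $f^*$.

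Let $k$ be Good. If $h_k=1$, then $f^*(k)=h_k$. Otherwise, Lemma B1 shows that some type $i$ targets $k$. For every feature $l$,
$$h_k-c(z_i,k)\ge h_l-c(z_i,l)\ge h_l-c(z_i,k)-c(k,l),$$
and again $f^*(k)=h_k$.

We have $f^*(z_i)=u_i(h)$ for strategic Bad types, and $u_i(h)=0$ for non-strategic ones. The efficiency of $f^*$ is therefore at least $\Psi(h)$ minus the stated error.

For an arbitrary $f$, use the envelope $\phi(z)=\max_k(f_k-c(z,k))$, as in [5]. It takes values in $[0,1]$ and satisfies $\phi(z)\ge\phi(k)-c(z,k)$. A Good type $j$ contributes $v_jU_j(f)\le v_j\phi(z_j)$ to efficiency. A strategic Bad type $i$ is accepted with probability at least $\phi(z_i)\ge u_i(\phi)$. A non-strategic Bad type contributes at most zero. The efficiency of $f$ is thus at most $\Psi(\phi)$, which is at most $\Psi(h)$ by Theorem 3. ∎

## Appendix D. Proofs of Theorem 6 and Proposition 7

**Proof of Theorem 6.** Inequality (8) forces $z$, $z'$ and $a$ to be distinct. Choose $M>1/\min\{\varepsilon,1-\varepsilon\}$. Give feature $z'$ total value $1$. If $a$ is a feature, give it total value $|Z|M/\varepsilon$. Give every other feature total value $-M$. At each feature, make a share $\varepsilon$ of users non-strategic.

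Consider any limit path. By Lemma A3, $W_k>0$ implies $H_k=1$, and $W_k<0$ implies $H_k=0$.

If $a$ is a feature, its non-strategic users outweigh all Bad users together. Hence $W_a>0$ and $H_a\equiv1$, so the users at $a$ do not adapt. The only Good users who can show another feature are therefore those at $z'$.

At every Bad feature $k$, we now have $w_k(\hat y)\le1-\varepsilon M<0$. By (F3) with $S$ empty, $W_k<0$, so $H_k\equiv0$.

Put
$$\theta=1+c(z,z')-\min\{c(z,a),c(z,R),1\}.$$
By (8), $0<\theta<1-c(z',a)$. Whenever $H_{z'}>\theta$, faking $z'$ is the unique best response of strategic users at $z$. At almost all such times,
$$w_{z'}(\hat y)\le1-(1-\varepsilon)M<0 .$$
Whenever $H_{z'}\le\theta$, we have $H_{z'}<1$ and hence $W_{z'}\le0$.

Apply (F3) to $-W_{z'}$, with $S=\{s:H_{z'}(s)\le\theta\}$. Outside $S$ it gives $W_{z'}<0$, and so $H_{z'}=0$. This contradicts $H_{z'}>\theta$, so $S=\mathbb R$.

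Strategic users at $z'$ thus obtain at most $\theta$ from Not adapt, and $1-c(z',a)>\theta$ from action $a$. By Lemma A1 and (F2), their share of Not adapt is zero on every limit path. ∎

**Proof of Proposition 7.** Put $V=\rho p_G<m=\lambda(1-p_G)$ and $\Delta=(c_I-c_F)/b\in(0,1)$. Draw recommendations with probabilities proportional to the following weights.

| Institution | Strategic Good | Bad | Weight |
|---|---|---|---|
| High | Improve | Improve | $1$ |
| High | Improve | Fake | $q_1=\varepsilon V/(m-\varepsilon V)$ |
| Medium | Not adapt | Fake | $q_2=q_1(1-\Delta)/\Delta$ |
| Medium | Not adapt | Improve | $q_3=q_2(m-V)/V$ |

Good users best-respond in every row.

The institution's weighted gain from Medium over High is $\varepsilon V+q_1(\varepsilon V-m)=0$ when it is told High. It is $q_2(V-m)+q_3V=0$ when it is told Medium.

A Bad user's weighted gain from Fake over Improve is $q_2\Delta-q_1(1-\Delta)=0$ when told Fake. It is $q_3\Delta-(1-\Delta)$ when told Improve, which is negative for small $\varepsilon$.

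The two strategies omitted in [1] offer no gain, as in the proof of Corollary 4. This is therefore a correlated equilibrium, and $q_1,q_2,q_3=O(\varepsilon)$. ∎
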